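\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand\norm[1]{\|#1\|}

\title{A direct proof of the H\"older continuity of the
  multiobjective steepest descent direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short proof of Svaiter's theorem that, for objectives
  with Lipschitz continuous gradients, the multiobjective steepest descent
  direction is $1/2$-H\"older continuous on bounded sets and its norm is
  Lipschitz continuous. Both assertions follow from one inequality, obtained
  from the definition of the direction without any duality. The constants
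  are those of the original proof, and we show that they are optimal.
\end{abstract}

\section{Introduction}

Multiobjective optimization (MO) deals with minimizing several functions of
one variable vector at once. A \emph{descent method} for such a problem
needs, at each iterate, a direction along which every objective decreases.
The standard choice is the steepest descent direction of Mukai~\cite{Mukai}
and of Fliege and Svaiter~\cite{FS}, defined as the minimizer of a maximum of
linear forms plus a quadratic term. By duality, its negative is the element
of minimal norm in the convex hull of the gradients.

Continuity of this direction was proved in~\cite{FS}. For Lipschitz
continuous gradients, the $1/2$-H\"older continuity of the minimal norm
element on bounded sets goes back to Attouch and Goudou~\cite{AGo}; see
\cite[Proposition~3.1]{AGa}. Svaiter~\cite[Theorem~3.1]{Sv} proved the
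H\"older estimate with an explicit constant, together with the Lipschitz
continuity of the norm of the direction, and he showed that the exponent is
optimal. His proof has three ingredients: a comparison of optimal values by
strong convexity, the duality theorem, and a transfer of the optimal dual
weights from one point to another. Later estimates in terms of the matrix of
gradients are formulated on the dual side; see \cite[Lemma~4.1]{CFYC} and
\cite[Lemma~2]{HC} for the direction and \cite[Lemma~2]{Chen} for its norm.
The shortest earlier route that we know also starts with duality, and then
applies the classical argument, going back at least to Moreau~\cite{Moreau},
which compares the projections of a point onto two nearby convex sets through
their variational inequalities (see \cite[Section~2.5]{JL} for a recent
estimate of this kind).

Here we prove Svaiter's theorem from the definition, by a single exchange. If
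$u$ and $v$ are the directions at two points, we take a small multiple of $v$
away from $v$ and add it to $u$. Since neither minimizer can improve,
\[
  \norm{v}^2\leq\inner{u}{v}+\delta\norm{v},
\]
where $\delta$ bounds the change in the gradients. Symmetrizing gives the
H\"older estimate, and the Cauchy--Schwarz inequality gives the Lipschitz
estimate.

We claim no novelty for the inequality itself, which the projection argument
also yields once duality is granted, nor for the symmetrization, which is
used there and in~\cite{Sv}. The simplification is that a two-line
computation replaces the duality theorem, the variational inequality for
projections and the comparison of convex hulls, and serves both assertions.
No strong convexity estimate is needed either. We close with an example
showing that the constant obtained in~\cite{Sv} is optimal, as well as the
exponent.

\section{Basic Definitions and an Inequality}

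Let $\Omega\subseteq\R^n$ be open and let
$f=(f_1,\dots,f_m):\Omega\to\R^m$ be differentiable. The norm is the
Euclidean one, and the index $i$ always ranges over $1,\dots,m$.

\begin{definition}[\cite{Mukai,FS}]
  \label{df:sdd}
  At $x\in\Omega$, the \emph{steepest descent direction} $\Lambda f(x)$ is
  the minimizer over $\R^n$ of
  \begin{align}
    \label{eq:def}
    w\mapsto\max_i\,\inner{\nabla f_i(x)}{w}+\frac12\norm{w}^2 .
  \end{align}
\end{definition}

The minimizer exists and is unique because \eqref{eq:def} is continuous,
coercive and strictly convex. The next lemma compares two problems of this
form.

\begin{lemma}
  \label{lm:exchange}
  Let $a_i,b_i\in\R^n$ satisfy $\norm{a_i-b_i}\leq\delta$ for all $i$, and
  let $u$ and $v$ minimize, respectively,
  \[
    P(w)=\max_i\,\inner{a_i}{w}+\frac12\norm{w}^2,\qquad
    Q(w)=\max_i\,\inner{b_i}{w}+\frac12\norm{w}^2 .
  \]
  Then $\norm{v}^2\leq\inner{u}{v}+\delta\norm{v}$.
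\end{lemma}

\begin{proof}
  Put $\beta=\max_i\inner{b_i}{v}$, so that
  $\inner{a_i}{v}\leq\beta+\delta\norm{v}$ for all $i$. For $0<t<1$,
  \begin{align*}
    0\leq P(u+tv)-P(u)
    &\leq t\bigl(\beta+\delta\norm{v}+\inner{u}{v}\bigr)
      +\frac{t^2}{2}\norm{v}^2,\\
    0\leq Q(v-tv)-Q(v)
    &=-t\bigl(\beta+\norm{v}^2\bigr)+\frac{t^2}{2}\norm{v}^2 .
  \end{align*}
  Add the two lines, divide by $t$ and let $t\to0^+$.
\end{proof}

\section{H\"older continuity of the steepest descent direction}

We now deduce \cite[Theorem~3.1]{Sv}, with the constants that appear in its
original proof. There $W$ is also assumed to be convex, which neither proof
needs.

\begin{theorem}[Svaiter]
  \label{th:holder}
  Let $W\subseteq\Omega$ be nonempty and bounded, and let each $\nabla f_i$
  be $L$-Lipschitz continuous on $W$, so that
  $M=\sup_{x\in W}\max_i\norm{\nabla f_i(x)}$ is finite. Then, for all
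  $y,z\in W$,
  \begin{enumerate}
  \item $\norm{\Lambda f(y)-\Lambda f(z)}\leq\sqrt{2LM}\,\norm{y-z}^{1/2}$;
  \item $\bigl|\,\norm{\Lambda f(y)}-\norm{\Lambda f(z)}\,\bigr|
    \leq L\norm{y-z}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Write $u=\Lambda f(y)$, $v=\Lambda f(z)$ and $\delta=L\norm{y-z}$.
  Lemma~\ref{lm:exchange}, applied to the gradients at $y$ and $z$ in both
  orders, gives
  \begin{align}
    \label{eq:pair}
    \norm{v}^2\leq\inner{u}{v}+\delta\norm{v},\qquad
    \norm{u}^2\leq\inner{u}{v}+\delta\norm{u}.
  \end{align}
  Since $\inner{u}{v}\leq\norm{u}\norm{v}$, we get
  $\norm{v}\leq\norm{u}+\delta$ and $\norm{u}\leq\norm{v}+\delta$ (each is
  trivial if its left side vanishes). This is item~2.

  The lemma with all $a_i=0$, in which case $P$ is minimized at $0$, and with
  $b_i=\nabla f_i(x)$ shows that $\norm{\Lambda f(x)}\leq M$ for $x\in W$.
  Hence the sum of the inequalities \eqref{eq:pair} gives
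  \[
    \norm{u-v}^2\leq\delta\bigl(\norm{u}+\norm{v}\bigr)\leq2LM\norm{y-z},
  \]
  which is item~1.
\end{proof}

The proof of the theorem is complete, and it remains to see that the
estimates cannot be improved. For the exponent this is
\cite[Proposition~3.2]{Sv}. The example below is a symmetric variant of the
one used there; it also settles the constant, and it too is checked without
duality.

\begin{proposition}
  \label{pr:sharp}
  There is a pair of quadratic objectives on $\R^2$ for which $\Lambda f$ is
  not H\"older continuous with any exponent $\eta>1/2$ on any neighborhood of
  the origin. Moreover, each item of Theorem~\ref{th:holder} becomes false if
  its right side is multiplied by a fixed number less than $1$.
\end{proposition}

\begin{proof}
  Let $e=(1,0)$ and
  \[
    f_1(x)=\inner{e}{x}+\frac12\norm{x}^2,\qquad
    f_2(x)=\inner{e}{x}-\frac12\norm{x}^2\qquad(x\in\R^2).
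  \]
  The gradients are $e+x$ and $e-x$, so $L=1$. If one of them, say $g$, is
  orthogonal to $x$, then $\Lambda f(x)=-g$. Indeed, the function
  \eqref{eq:def} is at least
  $\inner{g}{w}+\frac12\norm{w}^2\geq-\frac12\norm{g}^2$, and it takes the
  value $-\frac12\norm{g}^2$ at $w=-g$, where its two linear forms agree.

  For $0<r<1$ put $s=\sqrt{r(1-r)}$, $y=(r,s)$ and $z=(-r,s)$. Then
  $e-y=(1-r,-s)$ is orthogonal to $y$, and $e+z=(1-r,s)$ is orthogonal to
  $z$. Thus $\Lambda f(y)=(r-1,s)$, $\Lambda f(z)=(r-1,-s)$, and
  \[
    \norm{\Lambda f(y)-\Lambda f(z)}=2\sqrt{r(1-r)},\qquad
    \norm{y-z}=2r,\qquad \norm{y}=\norm{z}=\sqrt r .
  \]
  As $r\to0^+$, both points tend to the origin, while
  $2\sqrt{r(1-r)}/(2r)^\eta\to\infty$ for every $\eta>1/2$. This proves the
  first assertion.

  Next let $W$ be the closed ball of radius $\sqrt r$ about the origin. Then
  $y,z\in W$, $M=1+\sqrt r$, and
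  \[
    \frac{\norm{\Lambda f(y)-\Lambda f(z)}^2}{2LM\norm{y-z}}
    =\frac{1-r}{1+\sqrt r}=1-\sqrt r\to1\qquad(r\to0^+),
  \]
  so the constant in item~1 is optimal. For item~2, take the single objective
  $\frac12\norm{x}^2$. Here $L=1$ and $\Lambda f(x)=-x$, so equality holds
  whenever $z=0$.
\end{proof}

\end{document}
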